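\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\mb}{\mathbf}
\newcommand{\bs}{\boldsymbol}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cX}{\mathcal X}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\T}{\intercal}
\DeclareMathOperator{\mat}{mat}
\DeclareMathOperator{\vc}{vec}
\DeclareMathOperator{\svd}{svd}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\var}{Var}
\allowdisplaybreaks

\title{Minimax Rates for Multi-order Tensor Factor Models\\ under Moment Conditions}
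\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The multi-order tensor factor model of Cen (2025) links several tensor time series through correlated global factors, and restricts the noise only by moment conditions. We determine the minimax rates for its global loadings, local loadings, global components and local components under those conditions, with strong orthogonal loadings and fixed, known factor numbers. The rates hold for every tensor order and any relative growth of the dimensions, without logarithmic gaps. For a mode-$k$ global loading space, the squared error is of order $1/(T+p_{-k})+1/(T+q)^2$, where $T$ is the sample size, $p_{-k}$ is the product of the other dimensions, and $q=\min_j p_{-j}$. Sample size and dimension thus add, whereas under independent noise they multiply. In particular, the known rate $1/T$ is optimal if and only if $p_{-k}=O(T)$. The other three known rates are sharp for vector series and can be improved for higher orders. Our lower bounds use one global and one local factor, and noise that is stationary, white and uncorrelated with all factors, though in general not mixing. The upper bounds are attained by finitely many singular value decompositions.
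\end{abstract}

\noindent{\sl Keywords and phrases:} Errors in variables; global factors; minimax lower bound; multilevel factor models; tensor time series.

\noindent{\sl MSC subject classification:} 62H25, 62M10, 62C20

\section{Introduction}

Factor models are a standard way to summarize high-dimensional time series, and they are now routinely fitted to matrix- and tensor-valued observations \citep{Wang2019,Chen2022}. A main attraction of the tensor format is that the modes help one another. For $T$ observations of size $p_1\times\dots\times p_K$, the mode-$k$ loading appears in $Tp_{-k}$ fibers, where $p=\prod_jp_j$ and $p_{-k}=p/p_k$. Projection estimators accordingly have squared error with leading term $1/(Tp_{-k})$ \citep{Yu2022,Barigozzi2026}. This order is optimal for strong factors and independent Gaussian noise \citep[Theorem~3.5]{Han2024}; see \citet{CenWangCho2026} for a version under privacy constraints.

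When several series are observed together, one also wishes to separate the factors that connect them from those that do not. Multilevel models do so for vectors \citep{Choi2018} and for matrices \citep{Zhang2025,Liu2026}. \citet{Cen2025} allowed the series, called threads, to have different orders, and the global factors to be merely correlated across threads. A notable feature of that work is the weakness of its assumptions. Neither independence nor mixing is imposed, and a global factor may depend strongly on the noise of its own thread.

The rate obtained there for global loadings is $1/T$, with no gain from the other modes, and it carries over to both common components. Remark~6 of \citet{Cen2025} regards this rate as reasonable, and mentions identical global factors as a structure that might give $1/(Tp_{-k})$. No lower bound is given. The Gaussian lower bounds cannot decide the matter, since they are smaller than $1/T$ by the factor $p_{-k}$.

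We find the best possible rates under the assumptions of \citet{Cen2025}. They are listed in Table~\ref{tab}, and the contributions are as follows. First, the rate $1/T$ cannot be improved when $p_{-k}=O(T)$, even if the global factors are identical across threads and observed. In every other regime it can be improved. Secondly, both loading rates contain a second-order term that matters when one mode is much longer than the others, and we show that no estimator removes it. Thirdly, we attain all four rates without adding assumptions. Along the way, the global loading estimator of \citet{Cen2025} turns out to be minimax for vector and matrix threads of every shape. To our knowledge, matching bounds under such moment conditions were not available even for multilevel matrix models.

\begin{table}[t]\centering
\caption{Squared-error rates for a thread of order $K$ under Assumptions~\ref{a1}--\ref{a6}, with $q=p/\max_jp_j$. For $K=1$ we have $p_{-k}=q=1$, and the two columns are of the same order.}
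\label{tab}
\renewcommand{\arraystretch}{2}
\begin{tabular}{lll}\hline
Target & \citet{Cen2025} & Minimax rate (this paper)\\\hline
Global loading, mode $k$ & $\dfrac1T$ & $\rho_{A,k}=\dfrac1{T+p_{-k}}+\dfrac1{(T+q)^2}$\\
Local loading, mode $k$ & $\dfrac1{Tp_{-k}}+\dfrac1{p_k^2}+\dfrac1{Tp_k}$ & $\rho_{B,k}=\dfrac1{Tp_{-k}}+\dfrac1{p^2}+\dfrac{\min\{T,p_k\}}{(Tq)^2}$\\
Global component & $\dfrac1p+\dfrac1T+\sum_j\dfrac1{p_j^2}$ & $\rho_G=\dfrac1p+\dfrac1{T+q}$\\
Local component & $\dfrac1p+\dfrac1T+\sum_j\dfrac1{p_j^2}$ & $\rho_F=\dfrac1p+\dfrac1{Tq}$\\[4pt]\hline
\end{tabular}
\end{table}

Several ingredients are borrowed. Our estimators combine the cross-thread covariance of \citet{Zhang2025} and \citet{Cen2025} with the projection step of \citet{Yu2022} and \citet{Barigozzi2026}. Small loading instabilities are treated as part of the error by \citet{Bates2013}, who use this to prove upper bounds; we use it for lower bounds. Our second-order examples are bounded versions of the classical non-identification of Gaussian errors-in-variables models \citep{Reiersol1950}. The main work in the lower bounds is to build these effects at the right size while meeting every moment condition.

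Section~\ref{s2} describes the model and the estimators. Section~\ref{s3} gives the assumptions and results, Section~\ref{s4} explains where the rates come from, and Section~\ref{s5} concludes. Proofs are in the appendix.

On notation: $[K]=\{1,\dots,K\}$, $\|\cdot\|$ is the Euclidean or spectral norm, and $\sigma_i(\cdot)$ is the $i$th largest singular value. The matrix $\svd_r(\mb M)$ holds the $r$ leading left singular vectors of $\mb M$. Kronecker products over modes are taken in descending order. Suppose the columns of $\mb N$ are vectorized order-$K$ tensors. Then $\mb N_{(k)}$ places their mode-$k$ unfoldings side by side, and $\mb N\times_I\mb Q^\T$ multiplies every column along each mode $j\in I$ by $\mb Q_j^\T$. We write $x\lesssim y$ if $x\le O_P(1)\,y$.

\section{Multi-order Tensor Factor Models}\label{s2}

\subsection{Model setup}

There is a fixed number $M\ge2$ of threads. Thread $n$ has fixed order $K_n$ and dimensions $p_{n,1},\dots,p_{n,K_n}$ with product $p_n$. For $t\in[T]$,
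\begin{equation}\label{model}
\cX_t^{(n)}=\cG_t^{(n)}\times_{k=1}^{K_n}\mb A_{n,k}+\cF_t^{(n)}\times_{k=1}^{K_n}\mb B_{n,k}+\cE_t^{(n)}.
\end{equation}
The global loadings $\mb A_{n,k}\in\R^{p_{n,k}\times r_{n,k}}$ and the local loadings $\mb B_{n,k}\in\R^{p_{n,k}\times u_{n,k}}$ are deterministic. The first two terms are the global component $\cX_{G,t}^{(n)}$ and the local component $\cX_{F,t}^{(n)}$. The factor numbers $r_{n,k},u_{n,k}\ge1$ are fixed and known. Every dimension tends to infinity with $T$, at an arbitrary speed.

We study one thread $m$ and drop its index, so that $p_j$ and $p_k$ denote its mode dimensions. Order its modes so that $p_1\le\dots\le p_K$; then $q=p_{-K}$. Put $\mb U_k=\mb A_k/\sqrt{p_k}$ and $\mb V_k=\mb B_k/\sqrt{p_k}$.

The loss for a loading is $\cD^2$, where $\cD(\cdot,\cdot)$ is the spectral distance between the projections onto two column spaces. For normalized estimators it is equivalent, up to constants, to $p_k^{-1}\min_{\mb H}\|\wh{\mb A}_k-\mb A_k\mb H\|_F^2$ with $\mb H$ orthogonal. The loss for a component is $p^{-1}$ times the squared Frobenius error at a given date $t$.

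\subsection{Estimation of the loading matrices and components}

Let $\mb Y=(Tp)^{-1/2}(\vc\cX_1,\dots,\vc\cX_T)$. Define $\mb Y'$ in the same way from the stacked vectorizations of all other threads, with $p'=\sum_{n\ne m}p_n$ in place of $p$. Set $I_k=[K]\setminus\{k,K\}$ for $k<K$, and $I_K=[K]\setminus\{1,K\}$. With $\bs\Omega=\mb Y\mb Y'^{\T}$, the initial and final global estimators are
\begin{equation}\label{glob}
\wt{\mb U}_k=\svd_{r_k}(\bs\Omega_{(k)}),\qquad
\wh{\mb U}_k=\svd_{r_k}\{(\bs\Omega\times_{I_k}\wt{\mb U}^\T)_{(k)}\}.
\end{equation}
Here $\sqrt{p_k}\,\wt{\mb U}_k$ is the estimator of \citet{Cen2025}, and $\wh{\mb U}_k=\wt{\mb U}_k$ if $K\le2$. The longest mode is never projected in \eqref{glob}.

The local loadings are estimated in four steps.
\begin{enumerate}[label=(L\arabic*),itemsep=0pt]
\item For $j<K$, let $\wt{\mb V}_j=\svd_{u_j}\{(\mb I-\wt{\mb U}_j\wt{\mb U}_j^\T)\mb Y_{(j)}\}$. If $K=1$, define $\wh{\mb V}_1$ by this formula and stop.
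\item Let $\wt{\mb V}_K=\svd_{u_K}\{(\mb Y\times_{[K-1]}\wt{\mb V}^\T)_{(K)}\}$ and $\wt{\mb V}=\otimes_j\wt{\mb V}_j$.
\item For $k<K$, let $\wh{\mb V}_k=\svd_{u_k}[\{(\mb Y\mb Y^\T\wt{\mb V})\times_{I_k}\wt{\mb V}^\T\}_{(k)}]$.
\item Let $\wh{\mb V}_K=\svd_{u_K}\{(\mb Y\times_{[K-1]}\wh{\mb V}^\T)_{(K)}\}$.
\end{enumerate}
Step (L3) repeats \eqref{glob}, with the estimated local factors $\wt{\mb V}^\T\mb Y$ playing the part of the other threads. Finally,
\[
\wh\cX_{G,t}=\cX_t\times_{k=1}^K\wh{\mb U}_k\wh{\mb U}_k^\T,\qquad
\wh\cX_{F,t}=\cX_t\times_{k=1}^K\wh{\mb V}_k\wh{\mb V}_k^\T .
\]

\section{Assumptions and Theoretical Results}\label{s3}

\subsection{Main assumptions}

We restate the six assumptions of \citet{Cen2025} with their original numbers. They apply to all threads $n\ne n'$, all modes $k$ and all dates $t$, with a constant $c$ free of $T$ and the dimensions.

\begin{assumption}\label{a1}
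All factors are centered, and $(\cG_t^{(n)},\cF_t^{(n)})$ is uncorrelated with $\cF_t^{(n')}$.
\end{assumption}

\begin{assumption}\label{a2}
(a) All loading entries are at most $c$ in absolute value. (b) The columns of $(\mb A_{n,k},\mb B_{n,k})/\sqrt{p_{n,k}}$ are orthonormal.
\end{assumption}

\begin{assumption}\label{a3}
(a) Factor entries have fourth moments at most $c$. (b) The matrix $T^{-1}\sum_t\mat_k(\cF_t^{(n)})\mat_k(\cF_t^{(n)})^\T$ has a positive definite limit in probability. (c) The matrix $\E\{\mat_k(\cG_t^{(n)})\otimes\vc(\cG_t^{(n')})^\T\}$ is free of $t$ and has $r_{n,k}$ singular values in $[1/c,c]$.
\end{assumption}

\begin{assumption}\label{a4}
Write $E_t(i,j)=\mat_k(\cE_t^{(n)})_{ij}$. For all $i,j,l,h$: (a) $E_t(i,j)$ is centered with fourth moment at most $c$; (b) $\sum_{s,l',h'}|\E\{E_t(i,j)E_s(l',h')\}|\le c$; (c) each of the following has absolute sum over $(s,l',h')$ at most $c$:
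\begin{align*}
&\cov\{E_t(i,j)E_t(l,j),\,E_s(i,h')E_s(l',h')\}, &&\cov\{E_t(i,j)E_t(i,h),\,E_s(l',j)E_s(l',h')\},\\
&\cov\{E_t(i,j)E_t(l,h),\,E_s(i,j)E_s(l',h')\}, &&\cov\{E_t(l,j)E_t(i,h),\,E_s(l',j)E_s(i,h')\}.
\end{align*}
\end{assumption}

\begin{assumption}\label{a5}
(a) $(\cG_t^{(n)},\cF_t^{(n)},\cE_t^{(n)})$ is uncorrelated with $\cE_t^{(n')}$. (b) If $x_t$ is a given entry of $(\cG_t^{(n)},\cF_t^{(n)},\cE_t^{(n)})$ and $y_t$ is a given entry of $(\cG_t^{(n')},\cF_t^{(n')},\cE_t^{(n')})$, then $\var(T^{-1/2}\sum_tx_ty_t)\le c$.
\end{assumption}

\begin{assumption}\label{a6}
For all deterministic unit vectors $\mb v,\mb w$ of conformable lengths, the following have expected squared Frobenius norm at most $c$:
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $T^{-1/2}\sum_t\cF_t^{(n)}\{\mb v^\T\mat_k(\cE_t^{(n)})\mb w\}$;
\item $T^{-1/2}\sum_t\cF_t^{(n)}\{\mb v^\T\mat_k(\cG_t^{(n)})\mb w\}$;
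\item $T^{-1}\sum_t\cG_t^{(n)}\{\mb v^\T\mat_k(\cE_t^{(n)})\mb w\}$.
\end{enumerate}
\end{assumption}

We number the four sums in Assumption~\ref{a4}(c) in reading order. A sequence of models indexed by $T$ is \emph{admissible} if it satisfies all six assumptions for large $T$.

One point of reading should be noted. In \citet{Cen2025}, the part of Assumption~\ref{a5}(b) involving $\cE_t^{(n')}$ is displayed for entries of $\cX_t^{(n)}$, and is then applied to the factors and the noise separately in the proof of Lemma~1 there. We have stated the version that is used. It implies the displayed one, so our lower bounds hold under either reading.

\subsection{Theoretical results}

We begin with the limits on estimation. The rates $\rho_{A,k},\rho_{B,k},\rho_G,\rho_F$ are those of Table~\ref{tab}.

\begin{theorem}[Lower bounds]\label{t1}
Fix $M$, the tensor orders, a thread and a mode $k$. There are constants $c,c_0>0$, depending only on $M$ and the orders, with the following property. Let the dimensions diverge in any way. Take any one of the targets $\mb A_k,\mb B_k,\cX_{G,t},\cX_{F,t}$, let $\rho$ be its rate, and take any estimator based on all threads. Then there is an admissible sequence with constant $c$, and with all factor numbers equal to one, along which
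\[
\liminf_{T\to\infty}\Pp(\mathrm{loss}\ge c_0\rho)\ge\tfrac12 .
\]
In each model of this sequence, the noise is strictly stationary, serially uncorrelated, and uncorrelated with every factor at all leads and lags.
\end{theorem}

The next two theorems show that these bounds are attained, for any fixed factor numbers.

\begin{theorem}[Global loadings]\label{t2}
Along every admissible sequence, for each $k\in[K]$,
\[
\cD^2(\wt{\mb U}_k,\mb A_k)=O_P\Big\{\frac1{T+p_{-k}}+\frac1{(T+p_k)^2}\Big\},\qquad
\cD^2(\wh{\mb U}_k,\mb A_k)=O_P(\rho_{A,k}).
\]
\end{theorem}

\begin{theorem}[Local loadings and components]\label{t3}
Along every admissible sequence, for each $k\in[K]$ and each date $t$, we have $\cD^2(\wh{\mb V}_k,\mb B_k)=O_P(\rho_{B,k})$ and
\[
p^{-1}\|\wh\cX_{G,t}-\cX_{G,t}\|_F^2=O_P(\rho_G),\qquad
p^{-1}\|\wh\cX_{F,t}-\cX_{F,t}\|_F^2=O_P(\rho_F).
\]
\end{theorem}

Table~\ref{tab} therefore gives the minimax rates, in probability, over admissible models with bounded factor numbers. Since $\rho_{A,k}\asymp1/T$ exactly when $p_{-k}=O(T)$, Theorem~2 of \citet{Cen2025} is sharp in that regime and in no other. The estimator in that theorem is better than its stated rate. By Theorem~\ref{t2}, it is minimax whenever $K\le2$ or $p_{-k}=O\{(T+p_k)^2\}$.

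For local loadings, the terms $1/p_k^2$ and $1/(Tp_k)$ can be replaced by the last two terms of $\rho_{B,k}$. The local component does not inherit the error of the global loadings at all. For example, let $K\ge2$ and $p_1=\dots=p_K=T$. The four earlier rates are $T^{-1},T^{-2},T^{-1},T^{-1}$, and the minimax rates are $T^{-(K-1)},T^{-K},T^{-(K-1)},T^{-K}$. Each global target is then harder than its local counterpart by exactly a factor of order $T$.

\begin{remark}[Identical or observed factors]
In the models that give the term $1/(T+p_{-k})$, all threads share one scalar global factor, and their orders may be equal. The argument is unchanged if all factors are revealed. Identical global factors therefore do not suffice for the rate $1/(Tp_{-k})$.
\end{remark}

\section{Further Discussion}\label{s4}

\subsection{Why sample size and dimension add}

Give a global loading a centered random perturbation of relative size $\eta$, drawn once for the whole sample, and count its effect as noise. The loading is still identified by the law of the data. A single sample path, however, shows only the perturbed loading.

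The assumptions limit $\eta$ in two separate ways. The perturbation is common to $p_{-k}$ entries, so Assumption~\ref{a4}(b) requires $\eta^2p_{-k}=O(1)$. It is also common to $T$ dates, so Assumption~\ref{a5}(b) requires $\eta^2T=O(1)$. Hence $\eta^2\asymp1/(T+p_{-k})$ is allowed. For a local loading, Assumption~\ref{a6}(a) averages over dates and entries together and requires $\eta^2Tp_{-k}=O(1)$.

Independence excludes the larger perturbation, and the same estimator then improves automatically.

\begin{claim}\label{c4}
If, in addition to Assumptions~\ref{a1}--\ref{a6}, the noise process of thread $m$ is independent of the other threads, then
$\cD^2(\wh{\mb U}_k,\mb A_k)=O_P[1/(Tp_{-k})+\min\{T,p_k\}/(Tq)^2]$.
\end{claim}

\subsection{The second-order terms}

The loading of the longest mode acts as a regressor measured with error. Its error variance, $1/(T+q)$ in the global case, becomes a bias of the same order in the shorter modes. Squaring gives the last term of $\rho_{A,k}$.

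The same reasoning suggests $1/(Tq)^2$ for local loadings. This is the term in Corollary~3.1 of \citet{Yu2022} for a single matrix series, proved under conditions that include mixing and a fourth-order restriction on factor--noise products (their Assumption~E.2). Under Assumptions~\ref{a1}--\ref{a6}, the correct term is larger by the factor $\min\{T,p_k\}$. The reason is that Assumption~\ref{a6}(a) tests only deterministic directions. Dependence between factor and noise can be $d$ times stronger if it is placed in one of $d$ directions chosen at random. Our construction does this, and adds heteroskedastic noise that cancels the effect of the random choice in Assumption~\ref{a4}(c).

\section{Conclusion}\label{s5}

We have matched lower and upper bounds for the loadings and components of the multi-order tensor factor model under its original moment conditions. For long samples, a guarantee better than $1/T$ for global loadings requires a stronger assumption, and independence between the noise and the other threads is sufficient. We have not determined the rates for the core factors themselves, or for a prescribed set of factor numbers larger than one. Our main examples contain a time-invariant random effect, so the rates under uniform mixing without independence are also left open.

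\begin{thebibliography}{99}\small
\bibitem[Barigozzi et al.(2026)]{Barigozzi2026} Barigozzi, M., He, Y., Li, L., and Trapani, L. (2026). Statistical inference for large-dimensional tensor factor model by iterative projections. Preprint version: arXiv:2206.09800.
\bibitem[Bates et al.(2013)]{Bates2013} Bates, B. J., Plagborg-M{\o}ller, M., Stock, J. H., and Watson, M. W. (2013). Consistent factor estimation in dynamic factor models with structural instability. {\em J. Econometrics}, 177, 289--304.
\bibitem[Cai and Zhang(2018)]{CaiZhang2018} Cai, T. T. and Zhang, A. (2018). Rate-optimal perturbation bounds for singular subspaces with applications to high-dimensional statistics. {\em Ann. Statist.}, 46, 60--89.
\bibitem[Cen(2025)]{Cen2025} Cen, Z. (2025). Identification and estimation of multi-order tensor factor models. arXiv:2508.13418.
\bibitem[Cen et al.(2026)]{CenWangCho2026} Cen, Z., Wang, F., and Cho, H. (2026). Federated estimation of loading spaces in tensor factor models under differential privacy. arXiv:2611.01903.
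\bibitem[Chen et al.(2022)]{Chen2022} Chen, R., Yang, D., and Zhang, C.-H. (2022). Factor models for high-dimensional tensor time series. {\em J. Amer. Statist. Assoc.}, 117, 94--116.
\bibitem[Choi et al.(2018)]{Choi2018} Choi, I., Kim, D., Kim, Y. J., and Kwark, N.-S. (2018). A multilevel factor model: Identification, asymptotic theory and applications. {\em J. Appl. Econometrics}, 33, 355--377.
\bibitem[Han et al.(2024)]{Han2024} Han, Y., Chen, R., Yang, D., and Zhang, C.-H. (2024). Tensor factor model estimation by iterative projection. {\em Ann. Statist.}, 52. arXiv:2006.02611.
\bibitem[Liu et al.(2026)]{Liu2026} Liu, K., Lam, C., and Cen, Z. (2026). Multilevel main effects matrix factor model. arXiv:2610.18335.
\bibitem[Reiers{\o}l(1950)]{Reiersol1950} Reiers{\o}l, O. (1950). Identifiability of a linear relation between variables which are subject to error. {\em Econometrica}, 18, 375--389.
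\bibitem[Wang et al.(2019)]{Wang2019} Wang, D., Liu, X., and Chen, R. (2019). Factor models for matrix-valued high-dimensional time series. {\em J. Econometrics}, 208, 231--248.
\bibitem[Yu et al.(2022)]{Yu2022} Yu, L., He, Y., Kong, X., and Zhang, X. (2022). Projected estimation for large-dimensional matrix factor models. {\em J. Econometrics}, 229, 201--217. arXiv:2003.10285.
\bibitem[Zhang et al.(2025)]{Zhang2025} Zhang, Y., Hui, Y., Song, J., and Zheng, S. (2025). Multilevel matrix factor model. {\em J. Econometrics}.
\end{thebibliography}

\appendix
\section{Proof of theorems and auxiliary results}

Let $\mb U=\otimes_j\mb U_j$ and $\mb V=\otimes_j\mb V_j$. Let $\mb G$, $\mb F$ and $\mb E$ have $t$th columns $T^{-1/2}\vc\cG_t$, $T^{-1/2}\vc\cF_t$ and $(Tp)^{-1/2}\vc\cE_t$. Then
\[
\mb Y=\mb U\mb G+\mb V\mb F+\mb E .
\]
The Frobenius norms of $\mb G,\mb F,\mb E,\mb Y,\mb Y'$ are $O_P(1)$. Also $\|\mb G\mb F^\T\|_F^2\lesssim1/T$ by Assumption~\ref{a6}(b), and $1/\sigma_{u_k}(\mb F_{(k)})\lesssim1$ by Assumption~\ref{a3}(b).

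A random matrix $\mb N$ with $p$ rows is \emph{$\tau$-diffuse} if
\begin{equation}\label{diff}
\|\mb N\times_{[K]}\mb Q^\T\|_F^2\lesssim\tau\,d_1\cdots d_K/p
\end{equation}
for all deterministic $\mb Q_j\in\R^{p_j\times d_j}$ with orthonormal columns. The choice $\mb Q_j=\mb I$ is allowed. If $\|\mb L\|^2\lesssim\tau'$, then $\mb N\mb L$ is $\tau\tau'$-diffuse, however $\mb L$ depends on $\mb N$. A random $p_j\times d_j$ matrix $\wt{\mb Q}_j$ with orthonormal columns is \emph{accurate} for $\mb Q_j$ if $\cD^2(\wt{\mb Q}_j,\mb Q_j)\lesssim1/p_j$.

\subsection{Lemmas with their proofs}

\begin{lemma}\label{l1}
The bound \eqref{diff} remains true if any of the $\mb Q_j$ are replaced by accurate estimates.
\end{lemma}

\begin{proof}
Write $\wt{\mb Q}_j=\mb Q_j\mb H_j+\bs\Delta_j$, where $\mb H_j=\mb Q_j^\T\wt{\mb Q}_j$ has norm at most one and $\|\bs\Delta_j\|^2\lesssim1/p_j$. Expand the mode products. The term that uses $\bs\Delta_j$ for $j\in S$ has squared norm at most
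\[
\prod_{j\in S}\|\bs\Delta_j\|^2\,\|\mb N\times_{[K]\setminus S}\mb Q^\T\|_F^2
\lesssim\prod_{j\in S}p_j^{-1}\cdot\frac\tau p\prod_{j\in S}p_j\prod_{j\notin S}d_j .\qedhere
\]
\end{proof}

\begin{lemma}\label{l2}
Along an admissible sequence:
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $\|\E(\mb E\mb E^\T)\|\le c/p$, and $\mb E$ is $1$-diffuse.
\item $\mb E\mb F^\T$ and $\mb W=\mb E\mb E^\T-\E(\mb E\mb E^\T)$ are $T^{-1}$-diffuse.
\item $\|\mb E_{(k)}\|^2\lesssim1/p_k+(Tp_{-k})^{-1/2}$.
\item If $k<K$ and $\wt{\mb Q}_j$, $j\in I_k$, are accurate for matrices of fixed rank, then $\|(\mb E\times_{I_k}\wt{\mb Q}^\T)_{(k)}\|^2\lesssim1/q+(Tp_{-k})^{-1/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
A covariance matrix with absolute row sums at most $c$ has spectral norm at most $c$. With Assumption~\ref{a4}(b), this proves (a). For each column $\mb h$ of $\otimes_j\mb Q_j$, Assumption~\ref{a6}(a) gives $\E\|\mb h^\T\mb E\mb F^\T\|^2\le c/(Tp)$. This proves the first part of (b).

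Consider the three matrices
\[
\mb S_1=\mb E_{(k)}\mb E_{(k)}^\T,\qquad
\mb S_2=\frac1{Tp}\sum_t\mat_K(\cE_t)^\T\mat_K(\cE_t),\qquad
\mb S_3=\mb E\mb E^\T,
\]
of sizes $D_1=p_k$, $D_2=q$ and $D_3=p$. Let $\mb h$ be a deterministic unit vector. Each coordinate of $Tp\,\mb S_i\mb h$ is a linear combination of products of two noise entries, whose squared coefficients sum to $Tp/D_i$. The $i$th sum in Assumption~\ref{a4}(c) bounds the absolute row sums of the covariance matrix of these products. Summing the variances of the $D_i$ coordinates gives
\begin{equation}\label{Si}
\E\|(\mb S_i-\E\mb S_i)\mb h\|^2\le c/(Tp).
\end{equation}
Moreover $\|\E\mb S_i\|\le c/D_i$ by Assumption~\ref{a4}(b). The case $i=3$ completes (b). The case $i=1$, summed over an orthonormal basis, gives (c).

For (d), let $\wt{\mb R}=\otimes_{j<K}\wt{\mb Q}_j$ with $\wt{\mb Q}_k=\mb I$. The row Gram matrix of $(\mb E\times_{I_k}\wt{\mb Q}^\T)_{(k)}$ is a sum of a fixed number of principal submatrices of $\wt{\mb R}^\T\mb S_2\wt{\mb R}$. Its norm is therefore $\lesssim1/q+\|\wt{\mb R}^\T(\mb S_2-\E\mb S_2)\|_F$. By \eqref{Si} and the expansion in Lemma~\ref{l1}, the square of the last norm is $\lesssim p_k/(Tp)$.
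\end{proof}

The next lemma is a standard one-sided perturbation bound; compare \citet{CaiZhang2018}.

\begin{lemma}\label{l3}
Let $\mb Q$ have $r$ orthonormal columns, and put $\mb P=\mb I-\mb Q\mb Q^\T$. If $1/\sigma_r(\mb Q^\T\mb M)\lesssim1$ and $\|\mb P\mb M\|=o_P(1)$, then $\cD(\svd_r(\mb M),\mb Q)\lesssim\|\mb P\mb M\mb M^\T\mb Q\|$.
\end{lemma}

\begin{proof}
Write $\mb M\mb M^\T\wh{\mb Q}=\wh{\mb Q}\bs\Lambda$ for $\wh{\mb Q}=\svd_r(\mb M)$. The diagonal entries of $\bs\Lambda$ are at least $\sigma_r^2(\mb Q^\T\mb M)$. Multiplying by $\mb P$ gives
\[
\sigma_r^2(\mb Q^\T\mb M)\|\mb P\wh{\mb Q}\|\le\|\mb P\mb M\mb M^\T\mb Q\|+\|\mb P\mb M\|^2\|\mb P\wh{\mb Q}\| .
\]
The result follows because $\|\mb P\wh{\mb Q}\|=\cD(\wh{\mb Q},\mb Q)$.
\end{proof}

\begin{lemma}\label{l4}
Let $K\ge2$ and $I\subsetneq[K]\setminus\{k\}$, and let $\wt{\mb U}_j$ be accurate for $\mb U_j$ for $j\in I$. Suppose that $\bs\Psi=\mb U\mb C+\mb V\mb D+\mb N+\mb R$, where $\mb N$ is $\tau$-diffuse and
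\[
\|\mb C\|_F+1/\sigma_{r_k}(\mb C_{(k)})\lesssim1,\qquad\|\mb D\|_F+\|\mb N\|_F+\|\mb R\|_F=o_P(1).
\]
Put $\mb M=(\bs\Psi\times_I\wt{\mb U}^\T)_{(k)}$, $\bar{\mb N}=(\mb N\times_I\wt{\mb U}^\T)_{(k)}$ and $\Pi=\|\mb U_k^\T\bar{\mb N}\|^2\|\bar{\mb N}\|^2$. Then
\begin{equation}\label{key}
\cD^2(\svd_{r_k}(\mb M),\mb U_k)\lesssim\min\{\tau/p_{-k},\|\mb N\|_F^2\}+\Pi+\|\mb R\|_F^2 .
\end{equation}
If $k=K$ and $I=I_K$, the term $\Pi$ may be omitted. If $k<K$, $I=I_k$ and $\mb N=\mb E\mb L$ with $\|\mb L\|\lesssim1$, then
\begin{equation}\label{Pi}
\Pi\lesssim\min\Big\{\frac\tau q,\|\mb N\|_F^2\Big\}\cdot\min\Big\{\frac{\tau p_k}q,\ \|\mb N\|_F^2,\ \frac1q+\frac1{\sqrt{Tp_{-k}}}\Big\}.
\end{equation}
The same statements hold with the global and local loadings interchanged.
\end{lemma}

\begin{proof}
We have $\mb M=\mb U_k\bar{\mb C}+\mb V_k\bar{\mb D}+\bar{\mb N}+\bar{\mb R}$ with $\|\bar{\mb R}\|\le\|\mb R\|_F$. Here $\bar{\mb C}=\mb C_{(k)}\{\mb I\otimes(\otimes_{j\ne k}\mb H_j)\}^\T$, where $\mb H_j=\wt{\mb U}_j^\T\mb U_j$ for $j\in I$ and $\mb H_j=\mb U_j$ otherwise. The matrix $\bar{\mb D}$ has the same form with $\mb D$, $\wt{\mb U}_j^\T\mb V_j$ and $\mb V_j$. The singular values of each $\mb H_j$ tend to one, so Lemma~\ref{l3} applies with $\mb Q=\mb U_k$. It remains to bound
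\[
(\mb V_k\bar{\mb D}+\mb P\bar{\mb N}+\mb P\bar{\mb R})(\bar{\mb C}+\mb U_k^\T\bar{\mb N}+\mb U_k^\T\bar{\mb R})^\T .
\]
Some mode $j\ne k$ lies outside $I$, and $\mb V_j^\T\mb U_j=\mb 0$. Hence $\bar{\mb D}\bar{\mb C}^\T=\mb 0$ exactly. In $\bar{\mb N}\bar{\mb C}^\T$ and $\bar{\mb N}\bar{\mb D}^\T$, every mode of $\mb N$ except $k$ is projected on a deterministic or accurate matrix of fixed rank. By Lemma~\ref{l1}, their squared norms are $\lesssim\min\{\tau/p_{-k},\|\mb N\|_F^2\}$. The remaining terms contribute $\Pi+\|\mb R\|_F^2$, which proves \eqref{key}.

If $I=I_k$, exactly one mode is unprojected in $\mb U_k^\T\bar{\mb N}$, and its dimension is at most $p_K$. So $\|\mb U_k^\T\bar{\mb N}\|^2\lesssim\min\{\tau/q,\|\mb N\|_F^2\}$. For $k=K$, this absorbs $\Pi$ into the first term of \eqref{key}. For $k<K$, Lemma~\ref{l1} gives $\|\bar{\mb N}\|^2\lesssim\tau p_k/q$. Finally $\bar{\mb N}=(\mb E\times_I\wt{\mb U}^\T)_{(k)}(\mb L\otimes\mb I)$, and Lemma~\ref{l2}(d) completes \eqref{Pi}.
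\end{proof}

We now describe the models used for the lower bounds. In mode $j$, take three disjoint blocks of $n_j=\lfloor p_j/3\rfloor$ coordinates, the first being $[n_j]$. Let $\mb e_j,\mb e_j',\mb e_j''$ be their indicator vectors, scaled to unit length. Let $g_t$, $f_t$ and $f_t^{(n)}$ be independent uniform signs. Every thread $n\ne m$ has global factor $g_t$, local factor $f_t^{(n)}$, loadings built from block indicators in the same way, and independent standard normal noise.

In thread $m$, one component is \emph{active}. Put $\xi_t=g_t$ if it is the global one and $\xi_t=f_t$ otherwise. Its factor is $a\xi_t$, where $a$ is deterministic and has a positive limit. Its loadings are bounded, normalized, and supported on the first two blocks. The other component has the remaining sign as its factor, and normalized loadings $\mb e_j''$. Assumptions~\ref{a1}--\ref{a3} and \ref{a6}(b) then hold.

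For a chosen mode $J$, row $\nu$ of $\mat_J(\cE_t)$ is
\begin{equation}\label{noise}
\xi_t\big(\epsilon_\nu w_\nu\mb z+\bs\Gamma_\nu^{1/2}\bs\zeta_{t,\nu}\big),\qquad
\bs\Gamma_\nu=\bs\Gamma_\nu^0+\epsilon_\nu\bs\Gamma_\nu^1 .
\end{equation}
The weights $w_\nu\in[0,1]$ are deterministic, the $\epsilon_\nu$ are uniform signs, and the $\bs\zeta_{t,\nu}$ are standard normal vectors in $\R^{p_{-J}}$. The vector $\mb z$ and the matrices $\bs\Gamma_\nu^0,\bs\Gamma_\nu^1$ are functions of a latent variable $\iota$. The variables $\iota,\epsilon_\nu,\bs\zeta_{t,\nu}$ are independent of one another, of the factors and of the other threads.

\begin{lemma}\label{l5}
Suppose that, for a constant $C$ and all values of the latent variables:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $\mb z$ is a Kronecker product of one vector for each mode other than $J$, and $\|\mb z\|_\infty\|\mb z\|_1\le C$;
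\item $T\max_x\E z_x^2\le C$, and $T\|\E(\mb z\mb z^\T)\|\le C$ if the local component is active;
\item $\bs\Gamma_\nu$ is positive semidefinite with absolute row sums at most $C$, and $\|\bs\Gamma_\nu^1\|_{\max}^2\le C/(Tp_{-J})$;
\item $w_\nu^2\mb z\mb z^\T+\bs\Gamma_\nu^0$ does not depend on $\iota$.
\end{enumerate}
Then Assumptions~\ref{a4}--\ref{a6} hold, and the noise has the properties listed in Theorem~\ref{t1}.
\end{lemma}

\begin{proof}
For a multi-index $\alpha$, let $\nu(\alpha)$ be its row, that is, its mode-$J$ coordinate. Let $z_\alpha$ be the entry of $\mb z$ given by its other coordinates. Put $Z_{t,\alpha}=\xi_t(\cE_t)_\alpha$. The array $Z$ is centered, has bounded fourth moments, and is independent of the factors and the other threads. For $s\ne t$,
\begin{equation}\label{lag}
\E(Z_{t,\alpha}Z_{s,\beta})=1\{\nu(\alpha)=\nu(\beta)\}\,w_{\nu(\alpha)}^2\,\E(z_\alpha z_\beta).
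\end{equation}
At a single date, its covariance matrix has absolute row sums at most $2C$.

\emph{Second moments.} The noise is strictly stationary. It is serially uncorrelated because $\E(\xi_t\xi_s)=0$ for $s\ne t$. It is uncorrelated with all factors and other threads because $\E Z=0$. Assumptions~\ref{a4}(a), \ref{a4}(b) and \ref{a5}(a) follow, and \ref{a6}(c) follows by Jensen's inequality.

If $y_t$ is a factor or noise entry of another thread, \eqref{lag} and (ii) give
\[
\var\Big(T^{-1/2}\sum_ty_t\xi_tZ_{t,\alpha}\Big)\le\E Z_{1,\alpha}^2+T\,\E z_\alpha^2=O(1).
\]
All other products in Assumption~\ref{a5}(b) are independent over time. In Assumption~\ref{a6}(a), the terms with $s=t$ contribute $O(1)$. Those with $s\ne t$ vanish if $\xi_t=g_t$, and contribute at most $a^2T\|\E(\mb z\mb z^\T)\|$ if $\xi_t=f_t$.

\emph{Fourth moments.} Since $\xi_t^2=1$, it suffices to check Assumption~\ref{a4}(c) for $Z$. Given $(\iota,\epsilon)$, the vectors $Z_t$ are independent and Gaussian, with means $\mu_\alpha=\epsilon_{\nu(\alpha)}w_{\nu(\alpha)}z_\alpha$ and a block diagonal covariance $\Gamma$. With $m_{\alpha\beta}=\mu_\alpha\mu_\beta+\Gamma_{\alpha\beta}$,
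\begin{equation}\label{split}
\cov(Z_{t,\alpha}Z_{t,\beta},Z_{s,\alpha'}Z_{s,\beta'})
=\cov(m_{\alpha\beta},m_{\alpha'\beta'})+1\{s=t\}\,\E\cov(Z_{t,\alpha}Z_{t,\beta},Z_{t,\alpha'}Z_{t,\beta'}\mid\iota,\epsilon).
\end{equation}
In each of the four sums, $(\alpha,\beta)$ is fixed. In the first three, $\beta'=(l',h')$ visits every entry once. In the fourth, $\alpha'=(l',j)$ and $\beta'=(i,h')$.

Consider the first term of \eqref{split}. If $\alpha$ and $\beta$ share a row $\nu$, then by (iv), $m_{\alpha\beta}-\E m_{\alpha\beta}$ is $\epsilon_\nu$ times an entry of $\bs\Gamma_\nu^1$. Otherwise it equals $\mu_\alpha\mu_\beta$, which contains the signs of both rows. So the covariance vanishes unless $\{\alpha,\beta\}$ and $\{\alpha',\beta'\}$ occupy the same set of rows. In that case its absolute value is at most
\[
C/(Tp_{-J})+\E|z_\alpha z_\beta z_{\alpha'}z_{\beta'}| .
\]
The row of $(l',h')$ is that of $\alpha'$ or $\beta'$. Hence the contributing pairs $(l',h')$ lie in at most two rows, and there are at most $2p_{-J}$ of them. Over these pairs, $\sum|z_{\alpha'}z_{\beta'}|\le2\|\mb z\|_\infty\|\mb z\|_1\le2C$. For the fourth sum this uses $z_{(l',j)}z_{(i,h')}=z_{(i,j)}z_{(l',h')}$, which follows from (i). Summing over $s$ as well gives at most $2C+2CT\,\E|z_\alpha z_\beta|=O(1)$.

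For the second term, Isserlis' formula writes the conditional covariance as
\[
\Gamma_{\alpha\alpha'}\Gamma_{\beta\beta'}+\mu_\alpha\mu_{\alpha'}\Gamma_{\beta\beta'}+\mu_\beta\mu_{\beta'}\Gamma_{\alpha\alpha'}
\]
plus the same expression with $\alpha'$ and $\beta'$ exchanged. An entry of $\Gamma$ involves at most one sign. So $\mu_\alpha\mu_{\alpha'}\Gamma_{\beta\beta'}$ has mean zero unless $\alpha$ and $\alpha'$ share a row, and likewise for the other mixed terms. The second term is thus at most $\E(\Lambda_{\alpha\alpha'}\Lambda_{\beta\beta'}+\Lambda_{\alpha\beta'}\Lambda_{\beta\alpha'})$ in absolute value, where
\[
\Lambda_{\alpha\beta}=|\Gamma_{\alpha\beta}|+1\{\nu(\alpha)=\nu(\beta)\}|z_\alpha z_\beta| .
\]
The row sums of $\Lambda$ are at most $2C$. In the first three sums, bound the factor containing $\alpha'$ by $2C$ and sum over $\beta'$. The fourth sum factorizes into partial row sums. In all cases the total is at most $8C^2$.
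\end{proof}

The last paragraph also verifies Assumption~\ref{a4}(c) for centered Gaussian noise that is i.i.d.\ over time and has bounded absolute covariance row sums. If such noise is independent of everything else, the other conditions on it are immediate. This covers the threads $n\ne m$, and Steps~3 and~4 below.

\subsection{Proof of theorems}

\begin{proof}[Proof of Theorem~\ref{t1}]
We bound each term of each rate separately. If the loss exceeds a level with probability at least $1/2-o(1)$ under a prior, and the prior gives mass $1-o(1)$ to models meeting the assumptions, then the same holds under one of those models.

\medskip\noindent\emph{Step 1: the first-order terms.}
Let $\eta^2=1/(T+p_{-k})$ if the global component is active, and $\eta^2=1/(Tp_{-k})$ otherwise. Let $\bs\kappa\in\R^{p_k}$ have entries $\pm1$ on the second block and zeros elsewhere. Take $a=1$, normalized active loadings $\mb e_j$ for $j\ne k$, and
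\[
\mb v(\bs\kappa)=(1-\eta^2)^{1/2}\mb e_k+\eta\,\bs\kappa/\sqrt{n_k}
\]
in mode $k$. In \eqref{noise}, take $J=k$, $\bs\Gamma_\nu=\mb I$ and $\mb z=\eta(p/n_k)^{1/2}\otimes_{j\ne k}\mb e_j$. Let $w_\nu$ be the indicator of the second block. The entries of $\mb z$ are $O(\eta)$. We have $\eta^2p_{-k}\le1$ and $\eta^2T\le1$, and $\eta^2Tp_{-k}=1$ in the local case. So Lemma~\ref{l5} applies.

For $\nu$ in the second block, row $\nu$ of $\mat_k(\cX_t)$ is
\[
\xi_t\{(\kappa_\nu+\epsilon_\nu)\mb z+\bs\zeta_{t,\nu}\}.
\]
No other observation involves $\bs\kappa$ or $\epsilon$. Give $\bs\kappa$ the uniform prior, and let $\bs\epsilon$ be the vector of signs restricted to the second block. Exchanging $\bs\kappa$ and $\bs\epsilon$ preserves their joint law and leaves the data unchanged.

With probability tending to one,
\[
0\le\mb v(\bs\kappa)^\T\mb v(\bs\epsilon)=1-\eta^2+\eta^2\bs\kappa^\T\bs\epsilon/n_k\le1-\eta^2/2 .
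\]
On this event, the two loading spaces are at squared distance at least $\eta^2/2$. The two active components at date $t$ are at normalized squared distance at least $\eta^2$. By the triangle inequality, any estimator has loss at least $\eta^2/8$ for one of the two. By symmetry, its actual loss is at least $\eta^2/8$ with probability at least $1/2-o(1)$. This gives the first terms of $\rho_{A,k}$ and $\rho_{B,k}$. Taking $k=K$ gives the second terms of $\rho_G$ and $\rho_F$.

\medskip\noindent\emph{Step 2: the second-order terms.}
For $k=K$ these are dominated by Step~1, so let $k<K$ and take $J=K$. Define $d$, $\lambda>0$ and a small angle $\psi>0$ as follows, and put $\theta=\lambda q^{-1/2}\tan\psi$:
\[
\begin{array}{lllll}
\text{global:}&d=1,&\lambda^2=q/(T+q),&\tan^2\psi=1/(T+q),&\theta^2=1/(T+q)^2;\\[2pt]
\text{local:}&d=\min\{T,n_k\},&\lambda^2=d/T,&\tan^2\psi=1/(Tq),&\theta^2=d/(Tq)^2 .
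\end{array}
\]
In both cases $\theta^2$ has the required order, and $\theta\sqrt d\le1/q$.

\emph{The models.} Let $\bs\phi_1,\dots,\bs\phi_d$ be unit-length indicators of disjoint subsets of the second block of mode $k$, each of size $\lfloor n_k/d\rfloor$. The parameters are $\bs\kappa\in\{\pm1\}^d$ and $\mb b\in[-1,1]^{n_K}$, the latter padded with zeros. Take $a=\|\mb b\|/\sqrt{p_K}$. The normalized active loadings are $\mb b/\|\mb b\|$ in mode $K$, $\mb e_j$ in modes $j\notin\{k,K\}$, and
\[
\mb v=(1-d\theta^2)^{1/2}\mb e_k+\theta\sum_{i=1}^d\kappa_i\bs\phi_i
\]
in mode $k$. Identify each vector in $\R^{p_k}$ with its Kronecker product with the $\mb e_j$, $j\notin\{k,K\}$, which lies in $\R^q$. After this identification,
\begin{equation}\label{sizes}
\|\mb e_k\|_\infty=O(q^{-1/2}),\quad\|\mb v-\mb e_k\|_\infty=O(q^{-3/2}),\quad
\|\bs\phi_i\|_\infty=O(\sqrt{d/q}),\quad\|\bs\phi_i\|_1\le\sqrt{q/d}.
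\end{equation}

Let $\iota$ be uniform on $[d]$, and put
\[
\chi=\kappa_\iota,\qquad\mb v_0=\mb v-\chi\theta\bs\phi_\iota,\qquad
\mb z=\lambda\bs\phi_\iota-\chi\sqrt q\tan\psi\;\mb v_0 .
\]
For $\nu\le n_K$, let $w_\nu=(1-b_\nu^2)^{1/2}$, and define $\omega_\nu$ by $(\cos\omega_\nu,\sin\omega_\nu)=(b_\nu,\epsilon_\nu w_\nu)$. Put $\omega_\nu'=\omega_\nu+\chi\psi$. In the other rows take $w_\nu=0$ and $\bs\Gamma_\nu=\mb I$.

In row $\nu\le n_K$, the active component and the first term of \eqref{noise} add up to $\xi_t$ times
\begin{equation}\label{rot}
\sqrt q\cos\omega_\nu\,\mb v+\sin\omega_\nu\,\mb z
=\frac{\sqrt q\cos\omega_\nu'\,\mb v_0+\lambda\sin\omega_\nu'\,\bs\phi_\iota}{\cos\psi}.
\end{equation}
This identity follows from $\sqrt q\,\mb v=\sqrt q\,\mb v_0+\chi\lambda\tan\psi\,\bs\phi_\iota$ and the addition formulas.

\emph{Admissibility, global case.} Take $\bs\Gamma_\nu=\mb I$. Since $d=1$, the vector $\mb z=\lambda(\bs\phi_1-\chi\mb v_0)$ is deterministic. Its entries are $O\{(T+q)^{-1/2}\}$, so conditions (i)--(iv) of Lemma~\ref{l5} hold.

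\emph{Admissibility, local case.} Now $\mb z=T^{-1/2}(\sqrt d\,\bs\phi_\iota-\chi\mb v_0)$. By \eqref{sizes}, $\|\mb z\|_\infty=O(d/\sqrt{Tq})$ and $\|\mb z\|_1=O(\sqrt{q/T})$. Their product is $O(d/T)=O(1)$, which gives (i). Condition (ii) holds because
\[
T\,\E(\mb z\mb z^\T)\preceq2\sum_i\bs\phi_i\bs\phi_i^\T+2\,\E(\mb v_0\mb v_0^\T)\preceq4\mb I .
\]
To obtain (iv), take $\bs\Gamma_\nu=C_1\mb I+\gamma_\nu\bs\Xi$ for $\nu\le n_K$, where
\begin{align}
\bs\Xi&=q(\mb e_k\mb e_k^\T-\mb v\mb v^\T)-\mb z\mb z^\T
=q\,\mb e_k\mb e_k^\T-\frac{q\,\mb v_0\mb v_0^\T+\lambda^2\bs\phi_\iota\bs\phi_\iota^\T}{\cos^2\psi},\label{Xi}\\
\gamma_\nu&=w_\nu^2+\epsilon_\nu\chi b_\nu w_\nu\tan2\psi
=\frac{\sin^2\omega_\nu'-\sin^2\psi}{\cos2\psi}.\label{gam}
\end{align}
Both identities follow by expanding. By \eqref{sizes}, the entries of $q(\mb e_k\mb e_k^\T-\mb v\mb v^\T)$ are $O(1/q)$. Together with (i), this bounds the absolute row sums of $\bs\Xi$. Since $|\gamma_\nu|\le2$ for large $T$, a large constant $C_1$ makes $\bs\Gamma_\nu$ positive definite. The matrix $\bs\Gamma_\nu^1=\chi b_\nu w_\nu\tan(2\psi)\,\bs\Xi$ has entries $O\{(Tq)^{-1/2}\}$, so (iii) holds. Finally,
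\[
w_\nu^2\mb z\mb z^\T+\bs\Gamma_\nu^0=C_1\mb I+w_\nu^2q(\mb e_k\mb e_k^\T-\mb v\mb v^\T)
\]
is free of $\iota$, which is (iv).

\emph{Indistinguishability.} Under the prior, let $\bs\kappa$ be uniform, and let the $b_\nu$ be cosines of independent uniform angles. By Chebyshev's inequality, $|a^2-1/6|\le p_K^{-1/4}$ with probability $1-o(1)$. On that event the loadings are bounded and all assumptions hold.

Under the joint law, the $\omega_\nu$ are independent and uniform on the circle, and are independent of $(\bs\kappa,\iota)$. The same is therefore true of the $\omega_\nu'$. By the right-hand sides of \eqref{rot}, \eqref{Xi} and \eqref{gam}, the data are a function of $\iota$, $(\kappa_i)_{i\ne\iota}$, $(\omega_\nu')$, the factor signs and the Gaussian variables. Given all of these, $\chi$ is a uniform sign. The two possible loadings $\mb v_0\pm\theta\bs\phi_\iota$ are at squared distance $4\theta^2(1-\theta^2)\ge\theta^2$. So the loss is at least $\theta^2/4$ with probability at least $1/2$.

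\medskip\noindent\emph{Step 3: the term $1/p^2$ in $\rho_{B,k}$.}
Identify vectors in $\R^{p_k}$ with their Kronecker products with the $\mb e_j$, $j\ne k$. For $\chi=\pm1$, put
\[
\mb v_0=(1-p^{-2})^{1/2}\mb e_k,\qquad\mb v=\mb v_0+\chi\mb e_k'/p,\qquad\mb z=\mb e_k'-\chi\mb v_0 .
\]
Let the vectorized local component be $\sqrt p\,f_t'\mb v$, with $f_t'$ i.i.d.\ standard normal. Let the noise be i.i.d.\ $N(\mb 0,\mb I+\mb z\mb z^\T)$, independent of everything else. The global component has factor $g_t$ and normalized loadings $\mb e_j''$. The entries of $\mb z$ are $O(p^{-1/2})$, so both models are admissible. The cross terms in $p\,\mb v\mb v^\T+\mb z\mb z^\T$ cancel, so the data have the same law for $\chi=\pm1$. The two loading spaces are at squared distance at least $1/p^2$. In one of the two models, the loss is therefore at least $1/(4p^2)$ with probability at least $1/2$.

\medskip\noindent\emph{Step 4: the term $1/p$ in $\rho_G$ and $\rho_F$.}
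Use normalized global loadings $\mb e_j$, normalized local loadings $\mb e_j''$, and independent standard normal noise. Let the factors be $g_t+g_t'$ and $f_t'$, with $g_t',f_t'$ i.i.d.\ standard normal. Given the data and all the $g_s$, each factor at date $t$ is Gaussian with variance $1/(p+1)$. Projecting an estimator onto the true loading direction does not increase its loss. So the loss for either component is at least $1/\{4(p+1)\}$ with probability at least $\Pp\{|N(0,1)|\ge1/2\}>1/2$.

\medskip
For each $T$, use the construction for the largest term of $\rho$, which is at least $\rho/3$. In the local case of Step~2, multiply thread $m$ by $\sqrt6$, which does not change its loadings. The limit in Assumption~\ref{a3}(b) is then one in all constructions, so the resulting sequence is admissible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t2}]
Write $\bs\Omega=\mb U\mb C+\mb V\mb D+\mb N$, with $\mb C=\mb G\mb Y'^\T$, $\mb D=\mb F\mb Y'^\T$ and $\mb N=\mb E\mb Y'^\T$. Assumptions~\ref{a1} and \ref{a5}(a) give $\E\mb D=\mb 0$ and $\E\mb N=\mb 0$. Summing entrywise variances, Assumptions~\ref{a2}(a) and \ref{a5}(b) give
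\[
\|\mb C-\E\mb C\|_F^2+\|\mb D\|_F^2+\|\mb N\|_F^2\lesssim1/T .
\]
Let $\bs\Theta_n=\E\{\mat_k(\cG_t)\otimes\vc(\cG_t^{(n)})^\T\}$. Assumption~\ref{a2}(b) gives
\[
(\E\mb C_{(k)})(\E\mb C_{(k)})^\T=\sum_{n\ne m}(p_n/p')\,\bs\Theta_n\bs\Theta_n^\T .
\]
By Assumption~\ref{a3}(c), $\|\mb C\|_F+1/\sigma_{r_k}(\mb C_{(k)})\lesssim1$. If $K=1$, Lemma~\ref{l3} gives the rate $1/T$, as claimed.

Let $K\ge2$. By Lemma~\ref{l2}(a), $\mb N$ is $1$-diffuse. The first term of \eqref{key} is thus $\lesssim\min\{1/p_{-k},1/T\}\asymp1/(T+p_{-k})$. With $I=\emptyset$, Lemma~\ref{l2}(c) gives
\[
\Pi\le\|\mb N_{(k)}\|^4\lesssim\min\Big\{\frac1{T^2},\frac1{p_k^2}+\frac1{Tp_{-k}}\Big\}\lesssim\frac1{(T+p_k)^2}+\frac1{T+p_{-k}} .
\]
This proves the bound for $\wt{\mb U}_k$. For $j<K$ we have $p_{-j}\ge p_j$, so $\wt{\mb U}_j$ is accurate.

Now apply Lemma~\ref{l4} with $I=I_k\subseteq[K-1]$. The case $k=K$ is immediate. For $k<K$, \eqref{Pi} gives
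\[
\Pi\lesssim\frac1{T+q}\Big(\frac1{T+q}+\frac1{\sqrt{Tp_{-k}}}\Big)\lesssim\frac1{(T+q)^2}+\frac1{Tp_{-k}}\lesssim\rho_{A,k}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t3}]
\emph{Step (L1).} The row Gram matrix of $(\mb I-\mb U_j\mb U_j^\T)\mb Y_{(j)}$ equals $\mb V_j\mb F_{(j)}\mb F_{(j)}^\T\mb V_j^\T$ plus two cross terms and a noise term. The cross terms have norm $\lesssim\|(\mb E\mb F^\T)\times_{[K]\setminus\{j\}}\mb V^\T\|_F\lesssim(Tp_{-j})^{-1/2}$. The noise term has norm at most $\|\mb E_{(j)}\|^2$. Replacing $\mb U_j$ by $\wt{\mb U}_j$ changes the Gram matrix by $\lesssim\cD(\wt{\mb U}_j,\mb U_j)$. The Davis--Kahan theorem and Lemma~\ref{l2}(c) give
\[
\cD^2(\wt{\mb V}_j,\mb V_j)\lesssim\cD^2(\wt{\mb U}_j,\mb U_j)+1/p_j^2+1/(Tp_{-j}).
\]
For $K=1$ this is $\lesssim\rho_{B,1}$. For $K\ge2$, it shows that $\wt{\mb V}_j$ is accurate for each $j<K$.

\medskip\noindent\emph{Step (L2).} Let $\mb Q_j$, $j<K$, be any accurate estimates of $\mb V_j$. Put $\bs\Delta=\otimes_{j<K}\mb U_j^\T\mb Q_j$. Since $\|\mb U_j^\T\mb Q_j\|\le\cD(\mb Q_j,\mb V_j)$, we have $\|\bs\Delta\|^2\lesssim1/q$. Write
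\[
\mb M=(\mb Y\times_{[K-1]}\mb Q^\T)_{(K)}=\mb V_K\bar{\mb F}+\mb U_K\bar{\mb G}+\bar{\mb E},
\]
where $\bar{\mb F}=\mb F_{(K)}\{\mb I_T\otimes(\otimes_{j<K}\mb V_j^\T\mb Q_j)\}$ and $\bar{\mb G}=\mb G_{(K)}(\mb I_T\otimes\bs\Delta)$. Lemmas~\ref{l1} and \ref{l2} give $\|\bar{\mb E}\|_F^2\lesssim1/q$ and $\|\mb V_K^\T\bar{\mb E}\|_F^2\lesssim1/p$. Thus Lemma~\ref{l3} applies. The four products that it involves satisfy
\begin{align*}
\|\bar{\mb G}\bar{\mb F}^\T\|^2&\lesssim\|\bs\Delta\|^2\|\mb G\mb F^\T\|_F^2\lesssim1/(Tq),\\
\|\bar{\mb E}\bar{\mb F}^\T\|^2&\lesssim\|(\mb E\mb F^\T)\times_{[K-1]}\mb Q^\T\|_F^2\lesssim1/(Tq),\\
\|\bar{\mb G}\bar{\mb E}^\T\mb V_K\|^2&\lesssim\|\bs\Delta\|^2/p,\\
\|\bar{\mb E}\bar{\mb E}^\T\mb V_K\|^2&\lesssim\|\mb E\mb E^\T\{\mb V_K\otimes(\otimes_{j<K}\mb Q_j)\}\|_F^2\lesssim1/p^2+1/(Tp).
\end{align*}
The last line splits $\mb E\mb E^\T$ into its mean and $\mb W$. Hence
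\begin{equation}\label{PE}
\cD^2(\svd_{u_K}(\mb M),\mb V_K)\lesssim1/(Tq)+1/p^2+\|\bs\Delta\|^2/p .
\end{equation}
In particular, $\delta^2:=\cD^2(\wt{\mb V}_K,\mb V_K)\lesssim1/(Tq)+1/(pq)$.

\medskip\noindent\emph{Step (L3).} Let $k<K$, $\mb H=\mb V^\T\wt{\mb V}$ and $\tau=1/T+1/(pq)$. The singular values of $\mb H$ tend to one. Also $\|\mb U^\T\wt{\mb V}\|^2\le\delta^2\lesssim\tau$ and $\|\mb E^\T\wt{\mb V}\|_F^2\lesssim1/q$. Decompose $\mb Y\mb Y^\T\wt{\mb V}=\mb V\mb C+\mb U\mb D+\mb N+\mb R$, where
\[
\mb C=\mb F\mb Y^\T\wt{\mb V},\quad\mb D=\mb G\mb Y^\T\wt{\mb V},\quad
\mb N=\mb E(\mb F^\T\mb H+\mb G^\T\mb U^\T\wt{\mb V}),\quad\mb R=\mb E\mb E^\T\wt{\mb V}.
\]
Then $\mb C=\mb F\mb F^\T\mb H+o_P(1)$ and $\mb D=o_P(1)$. By Lemma~\ref{l2}(a) and (b), $\mb N$ is $\tau$-diffuse.

For a unit vector $\mb x\in\R^{u_k}$, put $\mb F_x=\mb F\times_k\mb x^\T$ and $u_{-k}=\prod_{j\ne k}u_j$. Then
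\[
\|\mb x^\T(\mb F\mb F^\T)_{(k)}\|=\|\mb F_x\mb F^\T\|_F\ge\|\mb F_x\mb F_x^\T\|_F
\ge u_{-k}^{-1/2}\|\mb F_x\|_F^2\ge u_{-k}^{-1/2}\sigma_{u_k}^2(\mb F_{(k)}).
\]
So $1/\sigma_{u_k}(\mb C_{(k)})\lesssim1$. Next split $\wt{\mb V}_K$ into its projection on $\mb V_K$ and a remainder of norm $\delta$. Lemmas~\ref{l1} and \ref{l2} give
\[
\|\mb R\|_F^2\lesssim\frac1{p^2}+\frac1{Tp}+\frac{\delta^2}{Tq}\lesssim\frac1{p^2}+\frac1{Tp}+\frac1{(Tq)^2}\lesssim\rho_{B,k}.
\]

We may now apply Lemma~\ref{l4} with the loadings interchanged. Since $p_k\le q$, the first term of \eqref{key} is at most $1/(Tp_{-k})+1/p^2$. If $T\ge pq$, then \eqref{Pi} gives $\Pi\lesssim\tau^2p_k/q^2\lesssim1/p^2$. Otherwise $\tau\le2/T$, and \eqref{Pi} gives
\begin{equation}\label{second}
\Pi\lesssim\frac1{Tq}\Big(\frac{\min\{T,p_k\}}{Tq}+\frac1{\sqrt{Tp_{-k}}}\Big)
\lesssim\frac{\min\{T,p_k\}}{(Tq)^2}+\frac1{Tp_{-k}} .
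\end{equation}
This proves the rate $\rho_{B,k}$ for $k<K$.

\medskip\noindent\emph{Step (L4).} For $j<K$ we have $\rho_{B,j}\lesssim1/p_j$, so $\wh{\mb V}_j$ is accurate. Apply \eqref{PE} with $\mb Q_j=\wh{\mb V}_j$. Now $\|\bs\Delta\|^2\lesssim\rho_{B,1}\lesssim1/T+1/p^2$. Hence $\cD^2(\wh{\mb V}_K,\mb V_K)\lesssim1/(Tq)+1/p^2\le\rho_{B,K}$.

\medskip\noindent\emph{Components.} With $\wh{\mb U}=\otimes_j\wh{\mb U}_j$,
\[
\vc(\wh\cX_{G,t}-\cX_{G,t})=(\wh{\mb U}\wh{\mb U}^\T-\mb U\mb U^\T)\vc\cX_t+\mb U\mb U^\T\vc\cE_t .
\]
The difference of projections has norm at most $\sum_j\cD(\wh{\mb U}_j,\mb U_j)$. Also $\|\cX_t\|_F^2\lesssim p$ and $\E\|\mb U^\T\vc\cE_t\|^2=O(1)$. The loss is therefore $\lesssim\max_j\rho_{A,j}+1/p\lesssim\rho_G$. In the same way, the loss for the local component is $\lesssim\max_j\rho_{B,j}+1/p\lesssim\rho_F$.
\end{proof}

\subsection{Proof of the claim}

\begin{proof}[Proof of Claim~\ref{c4}]
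For a deterministic unit vector $\mb h$, independence and Assumption~\ref{a4}(b) give
\[
\E(\|\mb h^\T\mb E\mb Y'^\T\|^2\mid\mb Y')\le c\|\mb Y'\|_F^2/(Tp).
\]
Thus $\mb N=\mb E\mb Y'^\T$ is $T^{-1}$-diffuse. For $K\ge2$, repeat the last step of the proof of Theorem~\ref{t2} with $\tau=1/T$, bounding $\Pi$ as in \eqref{second} when $k<K$. For $K=1$, the claim is Theorem~\ref{t2}.
\end{proof}

\end{document}
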